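# Cardinality constraints and the number of components of a normal mixture: the threshold $d+5$

Claude

*Autonomous unpublished manuscript*

**Abstract** The likelihood of a normal mixture with free covariance matrices is unbounded. It is maximized here over all fits whose (fractional) clusters have size at least $b$, with no constraint on the parameters. For independent data from any finite normal mixture on $\mathbb R^d$, with $d$ and $b>d$ fixed, each superfluous component is shown to raise the maximal log-likelihood by $\big(db/(b-d)+o_P(1)\big)\ln n$. BIC, applied without a prior bound on the number of components, is consistent if and only if $b\ge d+5$ (for $d=1$, $b\ge4$). The components may overlap arbitrarily. The same threshold holds for the untrimmed MAP determinant criterion if the distances between the means grow faster than $\sqrt{\ln n}$ and more slowly than every power of $n$. The main tool is a likelihood inequality with a sharp leading constant, valid for all numbers of components up to $n$ simultaneously.

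**Key words** model-based clustering; normal mixtures; size constraints; spurious clusters; BIC; order estimation

## 1 Introduction

The usual way of estimating the number of groups in a data set is to fit normal mixtures with $g=1,2,\dots$ components and to compare them by BIC. If the covariance matrices are free, this recipe is incomplete. The likelihood has no maximum, and some of its local maxima devote a component to a few points close to a hyperplane, Day [7]. One may constrain the covariance matrices, Hathaway [12] and Cerioli et al. [5], or penalize them, Chen and Tan [6]. One may also simply refuse small clusters. This is done in software, Leisch [17]. It preserves affine equivariance, and its tuning constant is easy to interpret, Hennig [14].

Gallegos and Ritter [9] build a clustering method on the last remedy. They require at least $b\ge d+1$ points per cluster, determine $b$ by trial, and select $g$ by BIC. To support BIC they compare their criterion with the mixture likelihood and invoke a theorem of Kéribin [16]. But that theorem requires bounded means and covariance matrices bounded below, which are the restrictions that size constraints were meant to replace. Two questions remain. Do size constraints alone make BIC consistent? If so, how large must $b$ be?

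The existing theory of order estimation does not answer them. Leroux [18] excludes underestimation. Kéribin excludes overestimation, assuming a compact parameter set and a known bound on $g$. Compactness is also assumed in Watanabe's [26] theory of singular models, in Baudry's [2] analysis of a classification criterion, and by Nguyen and Nguyen [20], who enlarge the penalty slightly. Gassiat and van Handel [10] dispense with the bound on $g$ and identify $\ln\ln n$ as the minimal order of the penalty, but for location mixtures. Their local analysis relies on a strong form of identifiability that fails when means and covariance matrices are both free, cf. Ho and Nguyen [15].

We answer both questions for data from an arbitrary finite normal mixture. The decisive number is
$$\beta=\frac{db}{b-d}.$$
A superfluous component of size at least $b$ is worth $\beta\ln n$ in log-likelihood, Theorem 4.2. A penalty of $\kappa\ln n$ per component is consistent if and only if $\kappa>\beta$, and it is then strongly consistent, Theorem 4.3. For BIC and $d\ge2$ this means $b\ge d+5$. Thus four points more than are needed for a regular scatter matrix replace all bounds on the means, the covariance matrices and the number of components. Theorem 4.4 transfers the threshold to the criterion of [9] when separation grows with $n$ in the range stated in the abstract. Throughout, the dimension is fixed and the model is correctly specified. Outliers and trimming are not treated.

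The lower bounds come from the flattest $b$-subset of the data, Section 2. The main work is the upper bound, Section 3. It says that a component with covariance matrix $V$ contributes at most about $\frac d2\ln_+(1/\det V)+O(\ln\ln n)$ to the log-likelihood ratio, however it interacts with the other components. The proof avoids the singularities of the model. It locates each component roughly, observes that the remaining freedom is polynomial of low degree, and applies a general bound for polynomial families proved in the Appendix. As a by-product, the $\ln\ln n$ upper bound of [10] extends to normal mixtures with unknown covariance matrices.

## 2 Statistical model and size-constrained likelihood

Let $\varphi_{m,V}$ be the normal density on $\mathbb R^d$ with mean $m$ and covariance matrix $V$. The observations $X_1,X_2,\dots$ are independent with density
$$f=\sum_{j=1}^{g_0}p_j^*\varphi_{m_j^*,V_j^*},$$
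where all $p_j^*>0$ and the pairs $(m_j^*,V_j^*)$ are distinct. For a positive function $h$ put
$$L_n(h)=\sum_{i\le n}\ln\frac{h(X_i)}{f(X_i)}.$$
We fix an integer $b\ge d+1$ and write $a=b/(b-d)$, so that $\beta=da=b(a-1)$. The letters $c,C$ denote positive constants that may change from line to line.

For $1\le g\le n/b$ let $Z_{g,b}$ be the set of matrices $z\in[0,1]^{n\times g}$ with
$$\sum_jz_{ij}=1\quad\text{for all }i,\qquad n_j:=\sum_iz_{ij}\ge b\quad\text{for all }j.$$
Its binary elements are the admissible labellings of [9] without trimming. Each $z$ generates the *fit*
$$f_z=\sum_j\frac{n_j}n\varphi_{m_j,S_j},\qquad m_j=\frac1{n_j}\sum_iz_{ij}X_i,\qquad S_j=\frac1{n_j}\sum_iz_{ij}(X_i-m_j)(X_i-m_j)^{\mathrm T}.$$
Every stationary point of the mixture likelihood and every output of an EM step is such a fit, provided its mixing rates are at least $b/n$. Put
$$\Lambda_n(g)=\max_{z\in Z_{g,b}}L_n(f_z),\qquad \hat g_n\in\operatorname*{argmax}_{1\le g\le n/b}\big\{\Lambda_n(g)-\kappa g\ln n\big\}.\tag{1}$$
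The unknown $f$ only contributes a term independent of $z$ and $g$. The first maximum exists a.s. by compactness and Lemma 2.1 below. Since a component has $(d+1)(d+2)/2$ parameters, including its weight, BIC is the case $\kappa=(d+1)(d+2)/4$.

For a mixture $h=\sum_jp_j\varphi_j$ we use Hathaway's [13] functional
$$F(z,h)=\sum_{i,j}z_{ij}\ln\frac{p_j\varphi_j(X_i)}{z_{ij}f(X_i)},$$
where terms with $z_{ij}=0$ vanish. Weighted ML estimation and Jensen's inequality give
$$F(z,h)\le F(z,f_z),\qquad F(z,h)\le L_n(h).\tag{2}$$
The second inequality is an equality if $z$ consists of the posterior probabilities of $h$. For binary $z$, the value $F(z,f_z)$ is Symons's [24] criterion, i.e., the MAP criterion of [9], up to a term independent of $z$.

Let $m_I$ and $S_I$ be the mean and the scatter matrix of the observations indexed by $I$, and let
$$M_n=\min\{\det S_I: I\subseteq\{1,\dots,n\},\ \#I=b\}.$$
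This is Rousseeuw's [22] minimum covariance determinant for subsets of size $b$. It is a.s. positive. The concavity argument in the next lemma is known from relaxations of that estimator, Schyns et al. [23].

### 2.1 Lemma

If $|X_i|\le R$ for all $i\le n$, then all components of all fits satisfy $|m_j|\le R$, $S_j\preceq R^2I_d$ and $\det S_j\ge M_n$.

**Proof.** The first two claims are clear. The probability vector $(z_{ij}/n_j)_i$ has entries at most $1/b$. It is therefore a convex combination, with coefficients $\alpha_I$, of uniform distributions on $b$-sets $I$. Dropping the scatter between the sets gives $S_j\succeq\sum_I\alpha_IS_I$. Now use the concavity of $\ln\det$. □

### 2.2 Lemma

(a) $P[M_n\le t^2n^{-2a}]\le Ct^{b-d}$ for all $t>0$.

(b) $\liminf_nP[M_n\le t^2n^{-2a}]>0$ for all $t>0$.

(c) The sequence $n^{2a}M_n$ is bounded in probability.

**Proof.** (a) We have $f\le C\sum_j\varphi_{m_j^*,\sigma^2I_d}$ for some $\sigma$. So it suffices to consider $b$ independent spherical normal points with arbitrary means. Arrange them as the rows of a matrix. Then $\det(bS_I)$ is the product over $l\le d$ of the squared distances of column $l$ from the span of the constant vector and the previous columns. Given those columns, the $l$th factor is $\sigma^2$ times a noncentral $\chi^2_{b-l}$ variable, which is stochastically at least a central one. With independent central variables, we obtain
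$$P[\det S_I\le v^2]\le C\,P\Big[\prod_{l\le d}\chi^2_{b-l}\le Cv^2\Big]\le Cv^{b-d}\prod_{l<d}E\,(\chi^2_{b-l})^{-(b-d)/2}\le Cv^{b-d}.$$
Put $v=tn^{-a}$ and sum over the at most $n^b$ sets $I$.

(b) Write $x=(\xi,y)\in\mathbb R^{d-1}\times\mathbb R$. Choose small closed cubes $D_1,\dots,D_b\subseteq\mathbb R^{d-1}$ such that any $d$ points from $d$ different cubes are affinely independent. By compactness, an affine function is bounded on $\bigcup D_l$ by $C_0$ times its largest modulus at any such $d$ points. (For $d=1$ there is no $\xi$, and affine functions are constants.)

Call $(x_1,\dots,x_b)$ *flat* if $x_l\in D_l\times[-1,1]$ and $|y_l-\lambda(\xi_l)|\le w$ for all $l$ and some affine $\lambda$. Here $w\le1/2$. The scatter matrix of a flat tuple has determinant at most $Cw^2$.

A random tuple is flat with probability at least $cw^{b-d}$. To see this, require $|y_l|\le1/(2C_0)$ for $l\le d$, and require the other points to be within vertical distance $w$ of the hyperplane through the first $d$. Conversely, all points of a flat tuple are within vertical distance $(1+C_0)w$ of the hyperplane through any $d$ of them. Hence, given $j$ of the points, the probability of flatness is at most $Cw^{b-\max(j,d)}$.

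Take $b$ disjoint blocks of $\lfloor n/b\rfloor$ observations, and let $T$ count the flat tuples whose $l$th point is from the $l$th block. Let $w=t'n^{-a}$. Then $\mu=n^bw^{b-d}$ is constant and $nw\to0$. Sorting pairs of tuples by the number $j$ of common points, we find
$$ET\ge c\mu,\qquad ET^2\le C\sum_{j=0}^d\mu^2n^{-j}+C\sum_{j=d+1}^b\mu(nw)^{b-j}\le C(\mu^2+\mu).$$
Thus $P[T>0]\ge(ET)^2/ET^2$ is bounded away from zero. Choose $t'$ with $Ct'^2\le t^2$.

(c) Apply (b) to $K$ disjoint blocks of the sample. This gives $\limsup_nP[M_n>\lfloor n/K\rfloor^{-2a}]\le(1-c)^K$. □

The next lemma measures the gain from making clusters of flat subsets.

### 2.3 Lemma

Let $\nu\ge1$, let $z\in Z_{g,(\nu+1)b}$, and let $h$ be a normal mixture with $g$ components and $h\le C_1$. Let $I_1,\dots,I_\nu$ be disjoint $b$-sets. Define $z'\in Z_{g+\nu,b}$ by moving the objects of each $I_l$ entirely to a new cluster, and put
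$$h'=\Big(1-\frac{\nu b}n\Big)h+\frac bn\sum_l\varphi_{m_{I_l},S_{I_l}}.$$
Then, with $C$ depending only on $d,b,C_1$,
$$F(z',h')\ge F(z,h)+\nu\beta\ln n-\frac b2\sum_l\ln\big(n^{2a}\det S_{I_l}\big)-C\nu .$$

**Proof.** The unchanged rows contribute $(n-\nu b)\ln(1-\nu b/n)\ge-\nu b$ to the difference $F(z',h')-F(z,h)$. The terms $\ln f(X_i)$ cancel. Apart from them, a changed row formerly contributed at most $\ln C_1$, by Jensen's inequality. The rows in $I_l$ now contribute $b\ln(b/n)-\frac b2\ln\det(2\pi eS_{I_l})$. Finally, $b(a-1)=\beta$. □

## 3 A likelihood inequality

In this section $f$ may be any positive density. We write $\ln_+=\max(\ln,0)$. The proof combines a union bound weighted by code lengths, as in Barron and Cover [1], with Taylor approximation of the normal kernel, as in Ghosal and van der Vaart [11]. The codes are much coarser than the usual precision $n^{-1/2}$, and this is what produces the sharp constant.

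### 3.1 Theorem

Given $\varepsilon>0$ and $A\ge1$, there are constants $c,C,N_0$, depending only on $d,\varepsilon,A$, with the following property. Let $N\ge N_0$, let $\ln N\le R\le N$, and assume $\int_{|x|>R}f\le N^{-2}$. With probability at least $1-R^{-2}-N^{-1}$, we have $\max_{i\le N}|X_i|\le R$ and
$$L_n(h)+cn\|h-f\|_1^2\le(1+\varepsilon)\frac d2\sum_{j=1}^g\ln_+\frac1{\det V_j}+Cg\ln R\tag{3}$$
for all $n\in[N/2,N]$, all $g\le N$, and all mixtures $h=\sum_{j\le g}p_j\varphi_{m_j,V_j}$ with
$$|m_j|\le R,\qquad V_j\preceq R^2I_d,\qquad\det V_j\ge N^{-A}.$$

**Proof.** Let $B=\{|x|\le R\}$. We first treat a single term $p\varphi=p\varphi_{m,V}$ with $N^{-3}\le p\le1$.

*Coding.* Order the coordinates by choosing, at each step, one with the largest conditional variance given those already chosen. In this order, $V=\Gamma\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)\Gamma^{\mathrm T}$, where $\Gamma$ is unit lower triangular with entries of modulus at most one. The entries of $\Gamma^{-1}$ are bounded by $2^d$. Hence
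$$p\varphi(x)=\frac{p\,e^{-|y|^2/2}}{(2\pi)^{d/2}\prod_l\sigma_l},\qquad y_l=\frac{x_l-\lambda_l(x_1,\dots,x_{l-1})}{\sigma_l},$$
where $\lambda_l$ is affine and its $l$ coefficients are bounded by $CR$. Moreover, $\prod\sigma_l=\sqrt{\det V}$ and $N^{-A-d}\le\sigma_l\le R$.

Put $\tau=R^{-3}$. Round $\ln p$ and the $\ln\sigma_l$ down to multiples of $\tau$, obtaining $p^\circ$ and $\sigma_l^\circ$. Round the coefficients of $\lambda_l$ to multiples of $\tau\sigma_l^\circ$. The order of the coordinates and the rounded values form the *code* $\omega$ of the term. The code determines functions $y^\circ$ and $p^\circ\varphi^\circ$.

There are at most $R^C$ choices for the order, $p^\circ$ and $\sigma^\circ$. Given these, the number of choices for the coefficients is at most
$$\prod_{l=1}^d\Big(\frac{CR}{\tau\sigma_l^\circ}\Big)^l\le R^C\Big(\prod_l\sigma_l^\circ\Big)^{-d},$$
because $R/\sigma_l^\circ\ge1$. For a sufficiently large constant $C_2$, the numbers
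$$t(\omega)=d\ln_+\frac1{\prod_l\sigma_l^\circ}+C_2\ln R$$
therefore satisfy
$$\sum_\omega e^{-t(\omega)}\le R^{-3},\qquad t(\omega)\le\frac d2\ln_+\frac1{\det V}+C\ln R.\tag{4}$$

*A polynomial majorant.* On $B$ we have $|y-y^\circ|\le C\tau(R+|y^\circ|)$. Let $E_\omega=\{x\in B:|y^\circ|\le R\}$ and $\zeta=N^{-d-4}$. The function $Q=\ln\big(p\varphi/(p^\circ\varphi^\circ)\big)$ is a quadratic polynomial in $x$, and $|Q|\le C\tau R^2=C/R$ on $E_\omega$. On $B\setminus E_\omega$ we have $|y|\ge R/2$, so that $p\varphi\le N^{A/2}e^{-R^2/8}\le\zeta$ for large $N$.

With $\Delta=\lceil\ln N\rceil$, define
$$\psi=1_{E_\omega}\,p^\circ\varphi^\circ\sum_{l=0}^\Delta\frac{Q^l}{l!}+\zeta1_B .$$
The Taylor error on $E_\omega$ is at most $CN^{A/2}/\Delta!$, which is at most $\zeta$ for large $N$. Hence
$$p\varphi\le\psi\le p\varphi+2\zeta\quad\text{on }B.$$
For a fixed code, $\psi$ is a polynomial of degree $\Delta$ in the $(d+1)(d+2)/2$ coefficients of $Q$. The ratio of two such functions with the same code is at most $1+C/R$ on $B$.

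*The union bound.* Given $h$, form $\psi_j$ from the term $\max(p_j,N^{-3})\varphi_{m_j,V_j}$. Choose $\gamma\in(0,1/4)$ with $(1+3\gamma)/(1-\gamma)\le1+\varepsilon$, and put
$$\tilde h=\sum_j\psi_j+f1_{B^c},\qquad\bar h=(1-\gamma)\tilde h+\gamma f.$$
For large $N$,
$$\tilde h\ge h\ \text{ on }B,\qquad\int_B(\tilde h-h)\le2N^{-2},\qquad\int(\tilde h-f)\le3N^{-2}.\tag{5}$$

Fix the codes $\omega_1,\dots,\omega_g$. The corresponding functions $\bar h$ form a polynomial family with $g(d+1)(d+2)/2$ parameters and degree $\Delta$. For large $N$ it satisfies the hypotheses of Proposition A.3. Apply that proposition with $t=\sum_jt(\omega_j)$. By (4), the failure probabilities, summed over all $g$ and all codes, are at most $10\sum_{g\ge1}R^{-3g}\le R^{-2}$. An observation falls outside $B$ with probability at most $1/N$.

Outside these events, (4), (5) and $\ln(2\Delta)\le C\ln R$ give
$$L_n(\bar h)+cn\int(\sqrt{\bar h}-\sqrt f)^2\le(1+3\gamma)\frac d2\sum_j\ln_+\frac1{\det V_j}+Cg\ln R .$$
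By concavity of the logarithm, $L_n(\bar h)\ge(1-\gamma)L_n(\tilde h)\ge(1-\gamma)L_n(h)$. By (5) and the Cauchy–Schwarz inequality,
$$\|h-f\|_1=2\int(f-h)_+\le\frac{2\|\bar h-f\|_1}{1-\gamma}+6N^{-2}\le C\Big(\int(\sqrt{\bar h}-\sqrt f)^2\Big)^{1/2}+6N^{-2}.$$
Division by $1-\gamma$ yields (3). □

For a normal mixture $f$, take $R=\ln N$ and let $N$ run through the powers of two. The failure probabilities are summable, so (3) holds a.s. for all large $n$.

In particular, suppose that the pairs $(m_j,V_j)$ are confined to a compact set of regular parameters. Then a.s. $L_n(h)\le Cg\ln\ln n$ for all large $n$ and all $g\le n$. This is the extension of [10] announced in the introduction.

## 4 Number of clusters

Fix disjoint compact neighborhoods $U_j$ of the pairs $(m_j^*,V_j^*)$, $j\le g_0$, containing only positive definite matrices. Call a mixture *$\delta$-anchored* if, for each $j$, it has a component of weight at least $\delta$ with parameters in $U_j$.

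### 4.1 Lemma

For each $G$ there is $\delta>0$ such that every normal mixture $h$ with at most $G$ components and $\|h-f\|_1\le\delta$ is $\delta$-anchored.

**Proof.** Otherwise there are mixtures $h_s$ with $\|h_s-f\|_1\le1/s$ that are not $1/s$-anchored. Along a subsequence, the number of components is constant, the weights converge, and the parameters of each component either converge or leave every bounded set. Each component then converges vaguely to a possibly singular normal distribution or to the zero measure.

The weighted sum of these limits has density $f$, so singular limits have weight zero. Distinct normal densities are linearly independent, Yakowitz and Spragins [27]. Hence every true component occurs among the limits with positive weight. This contradicts the choice of $h_s$. □

### 4.2 Theorem

Let $f$ be a normal mixture with $g_0$ components and let $b\ge d+1$.

(a) There is $c>0$ such that a.s., for large $n$, $\Lambda_n(g_0)\ge0$ and $\Lambda_n(g)\le-cn$ for all $g<g_0$.

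(b) For each $\varepsilon>0$, a.s. for large $n$,
$$\Lambda_n(g)\le\big((g-g_0)\beta+\varepsilon g\big)\ln n\qquad\text{for all }g_0\le g\le n/b.$$

(c) For each fixed $g\ge g_0$, $\Lambda_n(g)/\ln n\to(g-g_0)\beta$ in probability.

**Proof.** The matrix of the true posterior probabilities a.s. has column sums of order $n$. By (2), its fit has $L_n\ge0$. Thus $\Lambda_n(g_0)\ge0$.

The sequence $M_n$ is nonincreasing. Lemma 2.2(a) and the Borel–Cantelli lemma along powers of two show that, for each $\varepsilon'>0$, a.s. $M_n\ge n^{-2a-\varepsilon'}$ eventually. By Lemma 2.1, Theorem 3.1 with $R=\ln N$ therefore applies to all fits. It gives, a.s. for large $n$ and for all $g$ and $z\in Z_{g,b}$,
$$L_n(f_z)+cn\|f_z-f\|_1^2\le g'(z)\Big(\beta+\frac\varepsilon3\Big)\ln n+Cg\ln\ln n.\tag{6}$$
Here $g'(z)$ is the number of components with parameters outside $\bigcup U_j$. The other components have determinants bounded below and are absorbed in the last term.

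Choose $G\ge g_0$ with $g_0\beta\le\varepsilon G/3$. For $g>G$, Claim (b) follows from (6) and $g'(z)\le g$. For $g\le G$, take $\delta$ from Lemma 4.1. If $\|f_z-f\|_1>\delta$, then (6) gives $L_n(f_z)\le-c\delta^2n/2$ for large $n$. Otherwise $f_z$ is $\delta$-anchored, so that $g\ge g_0$ and $g'(z)\le g-g_0$. This proves (a) and (b).

For (c), it remains to bound $\Lambda_n(g_0+\nu)$ below, $\nu\ge1$. Split the sample into $\nu$ blocks of nearly equal size and choose in each a $b$-set of minimal determinant. Apply Lemma 2.3 to $h=f$ and its posterior probabilities. By (2) and Lemma 2.2(c), $\Lambda_n(g_0+\nu)\ge\nu\beta\ln n-O_P(1)$. □

Part (c) also shows that the factor $d/2$ in (3) cannot be reduced.

### 4.3 Theorem

Let $f$ be a normal mixture with $g_0$ components, let $b\ge d+1$ and $\kappa>0$, and define $\hat g_n$ by (1).

(a) If $\kappa>\beta$, then a.s. $\hat g_n=g_0$ for all large $n$. The selected fit $\hat f_n$ satisfies $\|\hat f_n-f\|_1=O\big(\sqrt{\ln\ln n/n}\big)$ a.s.

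(b) If $\kappa<\beta$, then $\hat g_n\to\infty$ in probability.

(c) If $\kappa=\beta$, then $\liminf_nP[\hat g_n\ne g_0]>0$.

In particular, BIC is consistent if and only if $b\ge d+5$ when $d\ge2$, and if and only if $b\ge4$ when $d=1$.

**Proof.** Theorem 4.2(a) eventually excludes all $g<g_0$.

(a) For $g>g_0$ we have $g\le(g_0+1)(g-g_0)$. Apply Theorem 4.2(b) with $\varepsilon(g_0+1)<\kappa-\beta$. It gives $\Lambda_n(g)-\Lambda_n(g_0)<\kappa(g-g_0)\ln n$ for all $g>g_0$ simultaneously. The best fit with $g_0$ components has $L_n\ge0$ and is therefore $\delta$-anchored. The rate follows from (6) with $g'(z)=0$.

(b) Fix $G\ge g_0$. By Theorem 4.2(c), the value $G+1$ beats every $g\le G$ with probability tending to one.

(c) Let $h$ be the best fit with $g_0$ components. It is eventually $\delta$-anchored. So it is bounded by a constant, and its posterior probabilities are bounded below on the unit ball. Their column sums therefore exceed $2b$ eventually. Apply Lemma 2.3 with a set that attains $M_n$. By (2),
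$$\Lambda_n(g_0+1)-\Lambda_n(g_0)-\beta\ln n\ge-\frac b2\ln(n^{2a}M_n)-C.$$
By Lemma 2.2(b), the right side is positive with probability bounded away from zero.

Finally, $\beta=d+d^2/(b-d)$. For $\kappa=(d+1)(d+2)/4$, the condition $\kappa>\beta$ thus reads
$$b-d>\frac{4d^2}{d^2-d+2}.$$
The right side equals $2$ for $d=1$, equals $4$ for $d=2$, and lies strictly between $4$ and $5$ for $d\ge3$. □

Part (a) does not require global maximization. Its proof applies to any collection of size-constrained fits that eventually contains one with $g_0$ components and $L_n\ge0$. An example is the collection of all local maxima with mixing rates at least $b/n$, which contains the consistent local maximum, cf. Redner and Walker [21].

For four-dimensional data, such as the Iris data studied in [9], BIC charges $7.5\ln n$ per component. A spurious cluster gains about $20\ln n$ if $b=5$, and about $7.2\ln n$ if $b=9$. The last margin is narrow, so the asymptotic threshold should be read as a minimum, not as a recommendation for small samples.

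We now turn to the classification model. Put
$$\Lambda_n^{\mathrm c}(g)=\max\{F(z,f_z):z\in Z_{g,b}\text{ binary}\},$$
and define $\hat g_n^{\mathrm c}$ as in (1) with $\Lambda_n^{\mathrm c}$ in place of $\Lambda_n$. With the BIC value of $\kappa$, this is the estimator (17) of [9] without trimming.

### 4.4 Theorem

For each $n$, let the data be independent with density $f_n=\sum_{j\le g_0}p_j^*\varphi_{m_{j,n},V_j^*}$, where the weights and covariance matrices are fixed. Assume that, for $j\ne l$,
$$|m_{j,n}-m_{l,n}|/\sqrt{\ln n}\to\infty\qquad\text{and}\qquad\ln|m_{j,n}-m_{l,n}|=o(\ln n).$$
Then $P[\hat g_n^{\mathrm c}=g_0]\to1$ if and only if $\kappa>\beta$.

**Proof.** Translate so that $m_{1,n}=0$. Lemma 2.2 holds with constants independent of $n$: Part (a) was proved for arbitrary means, and Parts (b) and (c) use only upper and local lower bounds on the density. Theorem 3.1 applies with $N=n$ and $R=\ln n+\max_j|m_{j,n}|$, and $\ln R=o(\ln n)$.

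Let the neighborhoods $U_j$ move with the means. Lemma 4.1 then holds for all large $n$ with a single $\delta$. Its proof is applied after translation by $-m_{j,n}$, when $f_n$ converges vaguely to $p_j^*\varphi_{0,V_j^*}$. Since $F(z,f_z)\le L_n(f_z)$, the upper bounds of Theorem 4.2 hold for $\Lambda_n^{\mathrm c}$ with probability tending to one.

Also with probability tending to one, every observation is within $C\sqrt{\ln n}$ of the mean of its own population. The posterior probability of its true label then exceeds $1-n^{-2}$. So the true labelling $z^*$ has $F(z^*,f_n)\ge-1$. By (2) and Lemma 2.3, which keeps binary matrices binary,
$$\Lambda_n^{\mathrm c}(g_0)\ge-1,\qquad\Lambda_n^{\mathrm c}(g_0+\nu)\ge\nu\beta\ln n-O_P(1).$$
The cases $\kappa>\beta$ and $\kappa<\beta$ follow as in Theorem 4.3.

If $\kappa=\beta$, let $z$ be the best labelling with $g_0$ clusters. With probability tending to one, $f_z$ is $\delta$-anchored. It is then bounded, and its clusters have size at least $\delta n$. Apply Lemma 2.3 to $z$ and $h=f_z$, and conclude as in Theorem 4.3(c). □

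The last result shows that the spurious fits used above are not artifacts of the constraint. They correspond to local maxima of the ordinary likelihood.

### 4.5 Proposition

Let $f$ be a normal mixture with $g_0$ components, let $b\ge d+1$ and $\varepsilon>0$. With probability tending to one, the likelihood with $g_0+1$ components has a local maximum with $|n\min_jp_j-b|<\varepsilon$ and $L_n\ge(\beta-\varepsilon)\ln n$.

**Proof.** Let $I$ attain $M_n$. Adding a point at Mahalanobis distance $D$ from $(m_I,S_I)$ multiplies the determinant by at most $1+D^2$. Apply Lemma 2.2(c) with $b$ and Lemma 2.2(a) with $b+1$. Since $(b+1)/(b+1-d)<a$, there is $\varepsilon_0>0$ such that $D^2\ge n^{\varepsilon_0}$ for all observations outside $I$, with probability tending to one.

Let the parameters of a mixture $h$ with $g_0$ components range over a small closed ball $W$ about the true ones. Let $(s,\mu,\Sigma)$ range over a small closed ball $W'$ about $(b,0,I_d)$, of radius less than $\varepsilon$. Put $h'=(1-s/n)h+(s/n)\varphi$, where $\varphi$ has mean $m_I+S_I^{1/2}\mu$ and covariance matrix $S_I^{1/2}\Sigma S_I^{1/2}$.

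On $I$, the second term of $h'$ is at least $c/(n\sqrt{M_n})$, which tends to infinity in probability, while $h$ is bounded. At the other observations, with probability tending to one, the second term is at most $n^C\exp(-cn^{\varepsilon_0})$, while $h\ge\exp(-C\ln^2n)$. Uniformly on $W\times W'$, therefore,
$$\sum_i\ln h'(X_i)=\sum_{i\notin I}\ln h(X_i)+\Phi(s,\mu,\Sigma)-\frac b2\ln\big(n^2\det(2\pi S_I)\big)+o_P(1),$$
where
$$\Phi(s,\mu,\Sigma)=b\ln s-s-\frac b2\big(\ln\det\Sigma+\operatorname{tr}\Sigma^{-1}+\mu^{\mathrm T}\Sigma^{-1}\mu\big).$$

The function $\Phi$ has its unique maximum at $(b,0,I_d)$. By identifiability and the uniform law of large numbers, the sum over $i\notin I$ is smaller by at least $cn$ on the boundary of $W$ than at its center. The omission of $I$ changes it only by $O_P(\ln^2n)$. So the maximum over $W\times W'$ is attained in the interior. At the center, $L_n(h')\ge\beta\ln n-O_P(1)$ by (2) and Lemmas 2.2(c) and 2.3. □

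## Appendix

## A Likelihood ratios in polynomial families

A *polynomial family of type $(k,\Delta)$*, $k,\Delta\ge1$, is a set
$$\Big\{\sum_{|\alpha|\le\Delta}\theta^\alpha\psi_\alpha:\theta\in\Theta\Big\}$$
in a real vector space, where $\Theta\subseteq\mathbb R^k$ is arbitrary. Subsets and affine images of such a family have the same type. After a linear projection, we may assume that the $\psi_\alpha$ lie in the span of the family. This span is finite-dimensional, so all suprema below are measurable. We write $K=k\ln(2\Delta)$.

Covering numbers of polynomial images are studied by Zhang and Kileel [28]. We need a bound free of the ambient dimension. It follows from Dudley's [8] random separation argument and Warren's theorem [25]: $m\ge k$ real polynomials of degree at most $\Delta$ in $k$ variables have at most $(4e\Delta m/k)^k$ sign vectors in $\{\pm1\}^m$.

### A.1 Lemma

Let a polynomial family of type $(k,\Delta)$ lie in a ball of radius $r$ in a Hilbert space, and let $0<\eta\le1$. Every subset with mutual distances greater than $\eta r$ has at most $(C\Delta/\eta)^{2k}$ elements, where $C$ is absolute.

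**Proof.** Assume that the ball is the unit ball, and take $M\ge2$ such points. Let $G$ be a standard normal vector on their span and $\xi$ an independent standard normal variable. The function $y\mapsto\langle G,y\rangle+\xi$ has different signs at $y$ and $y'$ with probability $\vartheta/\pi$, where $\vartheta$ is the angle between $(y,1)$ and $(y',1)$. The parallelogram spanned by these two vectors has area at least $|y-y'|$ and at most $2\vartheta$. So the probability is at least $\eta/(2\pi)$.

By a union bound, some $m=k+\lceil4\pi\eta^{-1}\ln M\rceil$ affine functions give the $M$ points distinct sign vectors. These functions are polynomials in $\theta$. For $u=M^{1/k}$, Warren's theorem gives
$$u\le4e\Delta\big(2+4\pi\eta^{-1}\ln u\big)\le C\Delta\eta^{-1}\sqrt u .\qquad\square$$

### A.2 Lemma

Let $\mathcal U$ be a polynomial family of type $(k,\Delta)$ of measurable functions with $|u|\le\eta\le1$ and $N\,Eu(X_1)^2\le\sigma^2$. Put
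$$T_n=\sup_{u\in\mathcal U}\Big|\sum_{i\le n}\big(u(X_i)-Eu(X_i)\big)\Big|.$$
For $x\ge0$, with probability at least $1-9e^{-x}$,
$$\max_{n\le N}T_n\le C\big(\sigma^2/\eta+K+\eta x\big),$$
where $C$ is absolute.

**Proof.** Let $\epsilon_i$ be independent random signs. Put $\rho=E\sup_u|\sum_{i\le N}\epsilon_iu(X_i)|$ and $r^2=\sup_u\sum_{i\le N}u(X_i)^2$. Given the data, apply L. A.1 in $\mathbb R^N$ and the entropy integral bound. This gives $\rho\le C\sqrt K\,Er$. Symmetrization and contraction give $Er^2\le\sigma^2+8\eta\rho$ and $ET_N\le2\rho$; see [3] for these standard inequalities. Hence $ET_N\le C(\sigma\sqrt K+\eta K)$.

Talagrand's inequality in Bousquet's form [4] implies
$$P\big[T_N>2ET_N+\sigma\sqrt{2x}+3\eta x\big]\le e^{-x}.$$
Montgomery-Smith's [19] inequality for sums of i.i.d. random vectors gives $P[\max_{n\le N}T_n>30t]\le9P[T_N>t]$. Finally, use $2\sigma\sqrt v\le\sigma^2/\eta+\eta v$ for $v=K$ and $v=x$. □

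### A.3 Proposition

For each $\gamma\in(0,1/4)$ there are $\eta,c,C>0$, depending only on $\gamma$, with the following property. Let $f$ be a positive density. Let $\mathcal H$ be a polynomial family of type $(k,\Delta)$ of integrable functions such that $h\ge\gamma f$ and $h\le(1+\eta)h'$ for all $h,h'\in\mathcal H$. Put
$$\tilde L_n(h)=L_n(h)-n\int(h-f),\qquad H^2(h)=\int(\sqrt h-\sqrt f)^2 .$$
For all $N$ and $t\ge0$, with probability at least $1-10e^{-t}$,
$$\tilde L_n(h)+cnH^2(h)\le(1+3\gamma)t+Ck\ln(2\Delta)$$
for all $h\in\mathcal H$ and all $n\in[N/2,N]$.

**Proof.** Let $\eta\le1$, fix $h_0\in\mathcal H$, and use the Hilbert norm $\|v\|^2=N\int v^2/h_0$. Since $h_0/2\le(\sqrt h+\sqrt f)^2\le3h_0/\gamma$, we have
$$\frac\gamma3\|h-f\|^2\le NH^2(h)\le2\|h-f\|^2.\tag{7}$$

We first consider a single $h'\in\mathcal H$. The inequality of the arithmetic and geometric means gives
$$h'^{\,1-\gamma}f^\gamma\le(1-2\gamma)h'+2\gamma\sqrt{h'f}=(1-\gamma)h'+\gamma f-\gamma(\sqrt{h'}-\sqrt f)^2.$$
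Hence $\exp\{(1-\gamma)\tilde L_n(h')+\gamma nH^2(h')\}$ is a nonnegative supermartingale that starts at one. By its maximal inequality and (7), with probability at least $1-e^{-x}$,
$$\tilde L_n(h')\le(1+2\gamma)x-\frac{\gamma^2}6\|h'-f\|^2\qquad\text{for all }n\in[N/2,N].\tag{8}$$

For $j\ge1$, let $\mathcal H_j=\{h\in\mathcal H:j-1\le\|h-f\|<j\}$. Let $\mathcal N_j\subseteq\mathcal H_j$ be a maximal set with mutual distances greater than $\eta j$. By Lemma A.1, $\#\mathcal N_j\le(C\Delta/\eta)^{2k}$. Empty shells are ignored.

Fix $h'\in\mathcal N_j$. The functions $u=h/h'-1$, with $h\in\mathcal H$ and $\|h-h'\|\le\eta j$, form a polynomial family of type $(k,\Delta)$. They satisfy $|u|\le\eta$ and
$$N\,Eu(X_1)^2\le\frac N\gamma\int\frac{(h-h')^2}{h'}\le\frac{2\eta^2j^2}\gamma .$$
From $\ln(1+u)\le u$ we obtain
$$\tilde L_n(h)-\tilde L_n(h')\le\sum_{i\le n}\big(u(X_i)-Eu(X_i)\big)+n\int u\,(f-h').$$
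The last term is at most $2\|h-h'\|\,\|f-h'\|\le2\eta j^2$. By Lemma A.2 there is an absolute constant $C_3$ such that, with probability at least $1-9e^{-x}$,
$$\tilde L_n(h)-\tilde L_n(h')\le C_3\big(\eta j^2/\gamma+K+\eta x\big)\tag{9}$$
for all these $h$ and all $n\le N$.

Now fix $\eta$ with $C_3\eta/\gamma\le\gamma^2/24$, and put $c=\gamma^2/48$. Use (8) and (9) for every $j$ and every $h'\in\mathcal N_j$, with $x=x_j=t+\ln\#\mathcal N_j+j$. The total failure probability is at most $10\sum_je^{-t-j}\le10e^{-t}$. Outside the exceptional event, (7), (8) and (9) show that every $h\in\mathcal H_j$ satisfies
$$\tilde L_n(h)+cnH^2(h)\le(1+3\gamma)x_j-\frac{\gamma^2}6(j-1)^2+\frac{\gamma^2}{12}j^2+C_3K .$$
Here $\ln\#\mathcal N_j\le CK$. The remaining terms that involve $j$ are together bounded above by a constant depending only on $\gamma$. Since $K\ge\ln2$, the claim follows. □
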